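\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ext}{\operatorname{ext}}

\begin{document}

\title{Existence of Evolutionarily Stable Strategies Can Encode Any Rational Semialgebraic Condition on the Normalised Payoff Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Existence of ESS can encode any rational semialgebraic condition}
\institute{}
\maketitle

\begin{abstract}
Melissourgos and Spirakis~\cite{MS} studied two-player symmetric games whose payoff entries are divided into $m$ classes, with one common value for each class. They showed that deciding the existence of an \emph{evolutionarily stable strategy} (ESS) stays \textbf{coNP}-hard while the values move inside certain intervals. In this paper we ask what the set of \emph{all} value vectors with an ESS can look like. For games with at least two strategies, the sets that occur are exactly the subsets of $\R^m$ that are semialgebraic over $\Q$, are invariant under positive rescaling and under addition of a constant, and contain no constant vector. The number of ESSs can be prescribed in the same way. For games with $n$ strategies and payoffs $0$, $1$ and $\lambda$, the largest number of times that existence can switch as $\lambda$ varies is $2^{\Theta(n)}$. Finally, deciding whether an ESS exists throughout a box of values is $\Pi_3^P$-complete for every fixed $m\ge3$, and $\forall\R$-hard when $m$ is part of the input. For a single game the problem is $\Sigma_2^P$-complete~\cite{Con}.
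\end{abstract}

\section{Introduction}

\subsection{Evolutionary Games with Variable Payoff Values}

An evolutionarily stable strategy, in the sense of Maynard Smith and Price~\cite{SP}, is a behaviour that no rare mutant can invade once the population has adopted it. Some games have one and others do not. A modeller often knows which encounters end in the same way, for instance in a win, a loss or a draw, without knowing the fitness value of each ending. Such a model is a matrix of labels, which we call a \emph{template}. It becomes a game when every label receives a value. The value vectors for which this game has an ESS form the \emph{stability region} of the template.

\paragraph{An example.} Take rock-paper-scissors, where a loss pays $0$, a win pays $1$ and a draw pays $\lambda$:
\[
\begin{pmatrix}\lambda&0&1\\1&\lambda&0\\0&1&\lambda\end{pmatrix}.
\]
The uniform strategy is an ESS for $\lambda<1/2$, each pure strategy is an ESS for $\lambda>1$, and there is no ESS in between. With more strategies but the same three payoffs, which other sets of $\lambda$ can occur? Can a game have an ESS only at $\lambda=\sqrt[3]{2}$, or everywhere except there? How hard is it to check that a whole interval of values has an ESS?

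\subsection{Previous Work}

Etessami and Lochbihler~\cite{EL} proved that deciding the existence of an ESS is \textbf{NP}-hard, \textbf{coNP}-hard and in $\Sigma_2^P$. Nisan~\cite{Nis} raised the lower bound to \textbf{coDP}, and Conitzer~\cite{Con} proved $\Sigma_2^P$-completeness. Blanc and Hansen~\cite{BH} obtained hardness for classes defined by the theory of the reals, using games with five players.

The work closest to ours is that of Melissourgos and Spirakis~\cite{MS}. They introduced the model in which the entries are partitioned and each part is perturbed as a whole. For a three-valued version of the reduction in~\cite{EL}, they found an area of values on which it remains correct and fitted a box, depending on the instance, inside that area. They did not ask which areas are possible, or how hard it is to verify a box. We know of no later work on either question.

Universality theorems are known for Nash equilibria. Datta~\cite{Dat} realised every real algebraic variety, up to isomorphism, as a set of totally mixed equilibria. Levy~\cite{Lev} and Vigeral and Viossat~\cite{VV} realised compact semialgebraic sets as projections of equilibrium sets, and Balkenborg and Vermeulen~\cite{BV} realised them up to homeomorphism. These theorems describe sets of strategies in a single game, and they use three or more players. Ours describes sets of payoffs, with two players. Exponentially many changes along one parameter are familiar from parametric linear programming~\cite{Mur}, where the other coefficients may be chosen freely.

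\subsection{Our Results}

Every stability region of a template with at least two strategies has three properties. It is defined by polynomial inequalities with integer coefficients. It is unchanged by a positive affine change of the payoff scale. It contains no vector whose values are all equal. Our main result, Theorem~\ref{thm:main}, says that every set with these properties is a stability region. The equality is exact on all of $\R^m$, including boundary points, and involves no projection or change of coordinates. The theorem also characterises the functions that count ESSs.

The difficulty is that a template offers very little to build with. Every entry must be one of the $m$ values, so there are no small or large constants, and the same template has to work however the values are ordered. We use blocks of strategies arranged as regular tournaments. When such blocks are linked in a chain, their equilibrium frequencies evaluate a polynomial in the normalised values, and each block has just enough stability to absorb its two links.

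The construction is efficient, and this yields two more results. With $n$ strategies and payoffs $0,1,\lambda$, the set of $\lambda$ with an ESS can consist of $2^{\Omega(n)}$ disjoint intervals, which is optimal up to the constant in the exponent (Theorem~\ref{thm:exp}). Deciding whether a box lies inside the stability region is $\Pi_3^P$-complete for every fixed $m\ge3$, and $\forall\R$-hard when $m$ is part of the input (Theorem~\ref{thm:box}).

Section~\ref{sec:regions} establishes the necessary conditions. Section~\ref{sec:programs} gives the construction, and Section~\ref{sec:extend} extends it to polynomial inequalities and to sums. Section~\ref{sec:main} contains the main theorem and its consequences for complexity, and Section~\ref{sec:concl} lists open questions.

\subsection{Definitions and Notation}

We write $[m]=\{1,\dots,m\}$. The unit vectors are $e_i$, the all-ones vector is $\one$, and $J=\one\one^T$.

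\subsubsection{Background from game theory.}
A \emph{game} is a real $n\times n$ matrix $A$, where $A_{ij}$ is the payoff of pure strategy $i$ against $j$. A \emph{strategy} is a probability vector $p$, with support $\supp(p)$. A strategy $q$ is a \emph{best response} to $p$ if it maximises $q^TAp$. The set of pure best responses is $\ext(p)$. We call $p$ an \emph{equilibrium} if it is a best response to itself.

\begin{definition}[Evolutionarily stable strategy]
An equilibrium $p$ is an ESS if $p^TAq>q^TAq$ for every best response $q\ne p$ to $p$.
\end{definition}

A \emph{feasible direction} at an equilibrium $p$ is a vector $z\neq0$ with $\one^Tz=0$ that vanishes outside $\ext(p)$ and is non-negative outside $\supp(p)$. The next lemma is standard. Its last part is Conitzer's duplication argument~\cite{Con}; duplicate strategies also appear in~\cite{EL}.

\begin{lemma}\label{lem:basic}
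\begin{enumerate}
\item[(a)] An equilibrium $p$ is an ESS if and only if $z^TAz<0$ for every feasible direction $z$.
\item[(b)] Let $i\ne j$. If $A_{ii}+A_{jj}=A_{ij}+A_{ji}$, no ESS uses both $i$ and $j$. If rows $i$ and $j$ are equal, no ESS uses either.
\item[(c)] Duplicate the row and column of every strategy outside a set $S$. The ESSs of the new game are the ESSs of $A$ whose support lies in $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The feasible directions are the positive multiples of $q-p$, where $q\neq p$ is a best response. For such $q$ we have $(q-p)^TA(q-p)=q^TAq-p^TAq$, which gives (a). For (b), apply (a) to $\pm(e_i-e_j)$. For (c), part (b) confines every ESS of the new game to $S$. At an equilibrium supported in $S$, adding up the coordinates of each pair of duplicates maps the new feasible directions onto the old ones and preserves the quadratic form. \qed
\end{proof}

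\subsubsection{Background from real algebraic geometry.}
A subset of $\R^m$ is \emph{semialgebraic over $\Q$} if it is a finite Boolean combination of sets $\{F>0\}$, with $F$ an integer polynomial. The class $\forall\R$ consists of the problems that reduce in polynomial time to the universal theory of the reals. The following two results are needed only for Theorem~\ref{thm:box}.

\begin{theorem}[Collins~\cite{Col}; see also~\cite{BPR}]\label{thm:cad}
Fix $m$. Let $\mathcal F$ be a finite family of integer polynomials in $m$ variables, with degrees at most $d$ and coefficients of at most $\tau$ bits. Every sign vector that $\mathcal F$ takes on $\R^m$ is taken at a point with algebraic coordinates that can be specified, by minimal polynomials and isolating intervals, in $\mathrm{poly}(d,\tau)$ bits. The sign of a densely encoded integer polynomial at a point so specified can be computed in polynomial time.
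\end{theorem}

These points are the sample points of a cylindrical algebraic decomposition. The size bound is independent of $|\mathcal F|$. Indeed, each projection polynomial comes from at most two polynomials of the previous level, and each coordinate of a sample point comes from at most two roots of projection polynomials over the preceding coordinates.

\begin{theorem}[Blanc and Hansen~\cite{BH}, Theorem 2]\label{thm:bh}
Given a homogeneous quartic $F$ with rational coefficients that is non-negative everywhere, it is $\forall\R$-hard to decide whether $F$ has no zero on the standard simplex.
\end{theorem}

\section{Stability Regions}\label{sec:regions}

\begin{definition}[Template]
A template of order $n$ with $m$ classes is a matrix $P\in[m]^{n\times n}$. For $v\in\R^m$, the game $P(v)$ has entries $v_{P_{ij}}$, and $\nu_P(v)$ is its number of ESSs. The stability region of $P$ is $\{v:\nu_P(v)>0\}$.
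\end{definition}

\begin{definition}[Admissibility]
A function $\nu:\R^m\to\{0,1,2,\dots\}$ is admissible if
\begin{enumerate}
\item it takes finitely many values, each on a set that is semialgebraic over $\Q$;
\item $\nu(\alpha v+\beta\one)=\nu(v)$ for all $\alpha>0$ and $\beta\in\R$;
\item $\nu(\beta\one)=0$ for all $\beta\in\R$.
\end{enumerate}
A set is admissible if its indicator function is.
\end{definition}

To show that $\nu_P$ is admissible, with explicit bounds, we express stability by determinants. This follows the known route through copositivity~\cite{Bom,CHL}, and we include the short proof.

Call a square matrix $M$ \emph{determinate} if the linear system
\begin{equation}\label{eq:system}
M\xi=\kappa\one,\qquad \one^T\xi=1
\end{equation}
in the unknowns $(\xi,\kappa)$ has a non-singular coefficient matrix. If $M$ is not determinate, there is $\zeta\ne0$ with $\one^T\zeta=0$ and $M\zeta\in\R\one$, and then $\zeta^TM\zeta=0$.

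Let $S\subseteq[n]$ have least element $i_0$. For a non-empty $T\subseteq[n]\setminus\{i_0\}$ and $\varepsilon\in\{\pm1\}^T$, let $M(T,\varepsilon)$ be the symmetric matrix with entries
\[
-\varepsilon_i\varepsilon_j\,(e_i-e_{i_0})^T(A+A^T)(e_j-e_{i_0}),\qquad i,j\in T.
\]

\begin{lemma}\label{lem:det}
The game $A$ has at most one ESS with support $S$. It has one if and only if both of the following hold.
\begin{enumerate}
\item[(i)] $A_{SS}$ is determinate, and the solution of~\eqref{eq:system}, extended by zeros, is an equilibrium $p$ with support $S$.
\item[(ii)] There is no pair $(T,\varepsilon)$, with $T\subseteq\ext(p)\setminus\{i_0\}$ and $\varepsilon_i=1$ for $i\notin S$, such that $M(T,\varepsilon)$ is determinate and its solution has $\xi\ge0$ and $\kappa\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
An ESS with support $S$ solves~\eqref{eq:system} for $A_{SS}$. If $A_{SS}$ were not determinate, the vector $\zeta$ above would contradict Lemma~\ref{lem:basic}(a). This proves uniqueness and the necessity of (i).

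Assume (i). The feasible directions at $p$ are the positive multiples of the vectors $z=\sum_{i\in T}\varepsilon_i\xi_i(e_i-e_{i_0})$, where $T\subseteq\ext(p)\setminus\{i_0\}$, $\varepsilon_i=1$ for $i\notin S$, and $\xi$ is a probability vector. Moreover $\xi^TM(T,\varepsilon)\xi=-2z^TAz$. So if (ii) fails, $p$ is not an ESS.

Conversely, if $p$ is not an ESS, then for some such $M=M(T,\varepsilon)$ the minimum $\kappa$ of $\xi^TM\xi$ over probability vectors is at most $0$. Take a minimiser $\xi$ of minimal support and shrink $T$ to that support. Then $M\xi=\kappa\one$. If $M$ were not determinate, the form would be constant on the line $\xi+\R\zeta$, and this line would contain a minimiser of smaller support. Hence (ii) fails. \qed
\end{proof}

\begin{corollary}\label{cor:nec}
For a template $P$ of order $n$, the value $\nu_P(v)$ is determined by the signs at $v$ of a family $\mathcal F_P$ of $2^{O(n)}$ integer polynomials, with degrees at most $n$ and coefficients of $O(n\log n)$ bits. If $n\ge2$, then $\nu_P$ is admissible.
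\end{corollary}

\begin{proof}
Lemma~\ref{lem:det} involves at most $2^n+n3^n$ matrices. Their entries are integer linear forms in $v$ whose coefficients have absolute sum at most $8$. Let $\mathcal F_P$ contain the numerators and denominators that Cramer's rule gives for their systems~\eqref{eq:system}, and for the differences $(Ap)_j-p^TAp$. This proves the first assertion, and hence condition 1 of admissibility. Condition 2 is immediate from the definition of an ESS, and condition 3 follows from Lemma~\ref{lem:basic}(b). \qed
\end{proof}

\section{From Programs to Templates}\label{sec:programs}

Fix two distinct classes $a,b\in[m]$, meant to carry the lowest and the highest value. When $v_a<v_b$, define the vector $t=t(v)$ of \emph{costs} by
\[
t_c=\frac{v_b-v_c}{v_b-v_a}\qquad(c\in[m]).
\]
Thus $t_a=1$ and $t_b=0$. By \emph{the cube} we mean $\{t\in[0,1]^m:t_a=1,\ t_b=0\}$. Let $K_{ab}$ be the set of $v$ with $v_a<v_b$ and $t(v)$ in the cube. Equivalently, $v_a=\min_cv_c<\max_cv_c=v_b$.

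\subsection{Chains and Programs}

Let $x=(x_1,\dots,x_r)$ be variables with values in $\{0,1\}$. We allow $r=0$, in which case there is exactly one assignment.

\begin{definition}[Chain]
A chain of length $k\geq0$ is a sequence $h=((s_1,c_1),\dots,(s_k,c_k))$, where $c_j\in[m]$ and each $s_j$ is one of the expressions $2$, $3$, $2+x_i$. Its output at $t\in\R^m$ and $x$ is the number $o_k$ given by
\[
o_0=1,\qquad o_j=\max\{0,\ 1-t_{c_j}o_{j-1}/s_j\}.
\]
We also write $h$ for the output.
\end{definition}

On the cube every $o_j$ lies in $[1/2,1]$, so the maximum can be dropped. For $k\ge1$ consider the chain $h[s]=((s,c_1),(2,c_2),\dots,(2,c_k))$. On the cube its output is $(-1)^kt_{c_1}\cdots t_{c_k}/(2^{k-1}s)$ plus terms that do not involve $s$. Therefore
\begin{equation}\label{eq:mono}
\begin{aligned}
3(-1)^k\,(h[2]-h[3])&=2^{-k}\,t_{c_1}\cdots t_{c_k},\\
3(-1)^k\,(h[2]-h[2+x_i])&=2^{-k}\,x_i\,t_{c_1}\cdots t_{c_k}.
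\end{aligned}
\end{equation}

\begin{definition}[Program]
A program consists of
\begin{enumerate}
\item a list of chains, in which every $x_i$ occurs;
\item a list of weak tests $L\ge0$ and strict tests $L>0$, where each $L=\beta_0+\sum_h\beta_hh$ is an affine combination of the outputs with integer coefficients;
\item a CNF formula $\varphi(x,u)$ with $\ell\ge1$ non-empty clauses, in $x$ and further Boolean variables $u$.
\end{enumerate}
It accepts $x$ at a point $t$ of the cube if all tests hold at $(t,x)$ and no $u$ satisfies $\varphi(x,u)$.
\end{definition}

A chain need not appear in any test, so the requirement in item 1 can always be met by adding chains $((2+x_i,a))$. When we name no formula, $\varphi$ is $u_1\wedge\neg u_1$, and only the tests matter.

The \emph{size} of a program is $\Lambda+(H+m)(B+1)$. Here $H$ is the number of chains, $B$ is the largest value of $|\beta_0|+\sum_h|\beta_h|$ in a test, and $\Lambda$ is the total length of the chains plus the number of tests and of literal occurrences.

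\subsection{The Construction}

We first modify the program in three ways, none of which affects acceptance on the cube.
\begin{itemize}
\item For each chain $h$, add the chain $h'$ obtained by appending $(2,a)$. On the cube $h'=1-h/2$. Replace every term $\beta_hh$ with $\beta_h<0$ by $2|\beta_h|(h'-1)$. Now only constant terms can be negative.
\item For each $c\in[m]$, add the chains $((2,c))$ and $((2,c),(2,a))$, each with the weak test $2h-1\ge0$. For any $t\in\R^m$ with $t_a=1$, the first test holds if and only if $t_c\le1$, and the second if and only if $t_c\ge0$. We call these the \emph{range tests}.
\item Add a new chain $h_\emptyset$ of length $0$. Its output is $1$.
\end{itemize}
Let $N$ be $2$ plus the largest absolute value of a coefficient in the resulting tests.

A \emph{block of weight $s$} is a set of $2s-1$ strategies, numbered by the residues modulo $2s-1$. Strategy $0$ is its \emph{port}. Some strategies will be \emph{marked} with a literal. The game has the following strategies.
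\begin{itemize}
\item Each chain of length $k$ contributes $k+1$ \emph{stages}. If $s_j$ is a constant, stage $j$ is one block of weight $s_j$. If $s_j=2+x_i$, stage $j$ consists of a block of weight $3$ whose strategies are marked $x_i$, and a block of weight $2$ whose strategies are marked $\neg x_i$. Stage $k+1$ is the \emph{output block}, of weight $N$.
\item The clauses contribute strategies $f_1,\dots,f_\ell$. We put $f_{\ell+1}=f_1$.
\item Each occurrence of a literal in a clause contributes a \emph{literal strategy}, marked with that literal.
\item Each test contributes a \emph{test strategy}, and there is one \emph{guard} $g$.
\end{itemize}
The strategies of the first two kinds are the \emph{residents}.

We describe the template through a cost matrix $C$. An entry $t_c$ stands for class $c$, so $1$ stands for $a$ and $0$ for $b$. Entries not listed are $0$.
\begin{enumerate}
\item Inside a block of weight $s$, $C(i,i')=1$ if $i'-i\in\{0,\dots,s-1\}$ modulo $2s-1$.
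\item If $i$ is in stage $j+1$ of a chain and $i'$ is a port in its stage $j$, then $C(i,i')=t_{c_j}$.
\item $C(f_j,f_j)=1$. If $w,w'$ are literal strategies of clause $j$, possibly equal, then $C(w,w')=C(w,f_j)=C(f_{j+1},w)=1$.
\item If $i,i'$ have complementary marks, then $C(i,i')=1$. This overrides rule 2.
\item The strategy $d$ of a test has cost $1$ against $N+\beta_0$ members of the output block of $h_\emptyset$, and against $\beta_h$ members of the output block of each other chain $h$. For each resident or literal strategy $i$, put $C(i,d)=1-C(d,i)$. For test strategies $d,d'$, put $C(d,d')=1$, except that $C(d,d)=0$ if the test is strict.
\item All entries in the row and column of $g$ are $1$.
\end{enumerate}
Finally, we duplicate every strategy that is not a resident. The result is the \emph{template of the program}.

By rule 1, the cost matrix of a block $D$ of weight $s$ satisfies
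\begin{equation}\label{eq:block}
C_{DD}\one=s\one,\qquad C_{DD}+C_{DD}^T=I+J.
\end{equation}

\begin{theorem}\label{thm:sim}
The template $P$ of a program has order linear in the size of the program, and can be built in time polynomial in that size. If $v\in K_{ab}$, then $\nu_P(v)$ is the number of assignments accepted at $t(v)$. If $v\notin K_{ab}$, then $\nu_P(v)=0$. Every ESS $p$ of $P(v)$ satisfies $p^TP(v)p>v_a$.
\end{theorem}

\begin{proof}
There are $O(H+m)$ output blocks, each with $O(B+1)$ strategies, and every other stage has at most $8$ strategies. This gives the bounds on order and time.

Fix any $v\in\R^m$, and let $A$ be the game before duplication. By Lemma~\ref{lem:basic}(c), we have to find the ESSs of $A$ that use only residents. Suppose that $p$ is one. Three claims will identify $p$, with no assumption on the order of the values.

For an assignment $x$, let $S_x$ be the set of residents that are unmarked or marked with a true literal. It consists of the $f_j$ and one block from each stage. Rule 4 never applies inside $S_x$.

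\begin{claim}[1]
There is an assignment $x$ with $\supp(p)\subseteq S_x$.
\end{claim}

For two residents with complementary marks, all four entries of their $2\times2$ subgame equal $v_a$. By Lemma~\ref{lem:basic}(b), $p$ does not use both.

\begin{claim}[2]
$v_a<p^TAp<v_b$.
\end{claim}

The guard earns $v_a$ against $p$, so $p^TAp\ge v_a$. In case of equality the guard would be a best response with $p^TAe_g=v_a=A_{gg}$, which an ESS does not allow. Hence $p^TAp>v_a$.

Choose $i\in\supp(p)$ that is either one of the $f_j$, or lies in the earliest stage of its chain that meets $\supp(p)$. On the columns in $\supp(p)$, row $i$ contains only the classes $a$ and $b$, and its diagonal entry is of class $a$. So $p^TAp=(Ap)_i$ is a convex combination of $v_a$ and $v_b$ with positive weight on $v_a$. Since it exceeds $v_a$, the claim follows.

\medskip
In particular $v_a<v_b$. So $t=t(v)$ is defined, $C$ is a real matrix, and
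\[
A=v_bJ-(v_b-v_a)C.
\]
Define a vector $y^x$ as follows. It equals $1$ on every $f_j$. If a block of weight $s$ in stage $j$ of a chain belongs to $S_x$, then $y^x$ equals $o_{j-1}/s$ on each of its members. It is $0$ outside $S_x$. Let $p^x=y^x/\one^Ty^x$. By rule 5, the strategy $d$ of a test with form $L$ satisfies
\begin{equation}\label{eq:test}
(Cy^x)_d=1+L(t,x)/N.
\end{equation}

\begin{claim}[3]
$p=p^x$ and $v\in K_{ab}$.
\end{claim}

By Claim 2, $p^TCp>0$. Put $y=p/(p^TCp)$. Since $p$ is an equilibrium, $(Cy)_i\ge1$ for all $i$, with equality when $y_i>0$. As $(Cy)_{f_j}=y_{f_j}$, this forces $y_{f_j}=1$.

We continue by induction along each chain. Let $D\subseteq S_x$ be the block of stage $j$. Put $\theta=1$ if $j=1$, and $\theta=1-t_{c_{j-1}}o_{j-2}/s_{j-1}$ otherwise, so that $o_{j-1}=\max\{0,\theta\}$. The induction hypothesis gives $(Cy)_D=C_{DD}y_D+(1-\theta)\one$. Thus $\xi=y_D$ satisfies
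\[
\xi\ge0,\qquad C_{DD}\xi-\theta\one\ge0,\qquad \xi^T(C_{DD}\xi-\theta\one)=0.
\]
By~\eqref{eq:block}, so does $\xi'=y^x_D$. Consequently
\[
(\xi-\xi')^TC_{DD}(\xi-\xi')=-\xi^T(C_{DD}\xi'-\theta\one)-\xi'^T(C_{DD}\xi-\theta\one)\le0.
\]
Since $I+J$ is positive definite, $\xi=\xi'$. Hence $y=y^x$ and $p=p^x$. Now~\eqref{eq:test} and $Cy\ge\one$ show that the range tests hold, so $v\in K_{ab}$.

\medskip
For $v\in K_{ab}$ the support of $p^x$ is exactly $S_x$. Different assignments give different sets $S_x$, because every $x_i$ occurs in a chain. The theorem therefore follows from the next lemma.

\begin{lemma}\label{lem:accept}
Let $v\in K_{ab}$ and let $x$ be any assignment. Then $p^x$ is an ESS of $A$ if and only if the program accepts $x$ at $t(v)$.
\end{lemma}

\noindent\emph{Proof.}
All entries of $C$ now lie in $[0,1]$. Call a literal strategy \emph{live} if its mark is a literal in $u$ or a true literal in $x$. The costs against $y^x$ are as follows.
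\begin{itemize}
\item A member of $S_x$ has cost $1$.
\item A resident outside $S_x$, in stage $j$, has cost greater than $1$. It pays at least $1-o_{j-1}$ against the previous stage, if there is one. It pays $(2s-1)o_{j-1}/s>o_{j-1}$ against the other block of its own stage, of weight $s\ge2$.
\item A live literal strategy has cost $1$, by rule 3. Any other literal strategy has cost greater than $1$, since it also pays against a block of $S_x$ by rule 4.
\item The guard has cost $\one^Ty^x>1$.
\item A test strategy has the cost given in~\eqref{eq:test}.
\end{itemize}

\paragraph{Case 1: some test fails.}
Let $d$ be its strategy. If $L<0$, then $p^x$ is not an equilibrium. Otherwise the test is strict and $L=0$. Then $d$ is a best response and $(p^x)^TCe_d\ge0=C(d,d)$. Either way, $p^x$ is not an ESS.

\paragraph{Case 2: all tests hold.}
Now $p^x$ is an equilibrium. Its pure best responses are the members of $S_x$, the live literal strategies, and the strategies of weak tests with $L=0$. By Lemma~\ref{lem:basic}(a), $p^x$ is an ESS if and only if $z^TCz>0$ for every feasible direction $z$.

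Let $z$ be feasible, let $\mu$ be the sum of its test coordinates, and let $\bar z$ be $z$ with those coordinates set to $0$. Then $\one^T\bar z=-\mu$, and rule 5 gives
\[
z^TCz=\bar z^TC\bar z+\mu\,\one^T\bar z+\mu^2=\bar z^TC\bar z.
\]
Also $\bar z\ne0$. Otherwise $\mu=0$, and then $z=0$ because the test coordinates are non-negative.

No live literal strategy has a mark complementary to a mark in $S_x$. So $\bar z^TC\bar z$ is a sum of forms in disjoint sets of coordinates: one form $Q_h$ for each chain, and one form $Q_\varphi$ for the formula.

Consider a chain of length $k$. Let $z^{(j)}$ be the restriction of $z$ to the block of stage $j$ in $S_x$, let $Z_j$ be the sum of its coordinates, and let $\pi_j$ be its port coordinate. By~\eqref{eq:block} and rule 2,
\begin{align*}
2Q_h&=\sum_{j=1}^{k+1}\big(\|z^{(j)}\|^2+Z_j^2\big)+2\sum_{j=1}^kt_{c_j}\pi_jZ_{j+1}\\
&=Z_1^2+\|z^{(k+1)}\|^2+\sum_{j=1}^k\Big[(Z_{j+1}+t_{c_j}\pi_j)^2+\|z^{(j)}\|^2-t_{c_j}^2\pi_j^2\Big].
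\end{align*}
Each bracket is non-negative, because $0\le t_{c_j}\le1$. If $Q_h=0$, then $z^{(k+1)}=0$. Whenever $z^{(j+1)}=0$, the $j$th bracket equals $\|z^{(j)}\|^2$, so by downward induction all $z^{(j)}$ vanish. Thus $Q_h$ is positive definite.

Next let $\mu_j\ge0$ be the sum of $z$ over the literal strategies of clause $j$. By rules 3 and 4,
\begin{equation}\label{eq:phi}
Q_\varphi=\frac12\sum_{j=1}^\ell\Big[(\mu_j+z_{f_j})^2+(\mu_j+z_{f_{j+1}})^2\Big]+\sum_{(w,w')}z_wz_{w'}.
\end{equation}
The last sum runs over ordered pairs of literal strategies that have complementary marks and belong to different clauses. Every term is non-negative.

Suppose that $z^TCz\le0$. Then $z$ vanishes on all chains and $Q_\varphi=0$. By~\eqref{eq:phi}, all the numbers $\mu_j$ and $-z_{f_j}$ are equal, and their common value is positive since $\bar z\ne0$. In each clause choose a literal strategy on which $z$ is positive. These strategies are live, and by~\eqref{eq:phi} no two of them have complementary marks. Hence some $u$ satisfies $\varphi(x,u)$.

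Conversely, let $u$ satisfy $\varphi(x,u)$, and let $w_j$ be the strategy of a true literal in clause $j$. Then $z=\sum_j(e_{w_j}-e_{f_j})$ is feasible, and $z^TCz=0$ by~\eqref{eq:phi}. So in Case 2, $p^x$ is an ESS exactly when no $u$ satisfies $\varphi(x,u)$. Lemma~\ref{lem:accept} and Theorem~\ref{thm:sim} follow. \qed
\end{proof}

The cycle of clauses in~\eqref{eq:phi} is a quadratic version of the classical encoding of satisfiability by paths that avoid forbidden pairs~\cite{GMO}.

\subsection{A First Consequence}

\begin{theorem}\label{thm:exp}
Over all templates $P$ with three classes and order at most $n$, the largest number of connected components of
\[
\{\lambda\in\R: P(0,1,\lambda)\text{ has an ESS}\}
\]
is $2^{\Theta(n)}$. The lower bound is attained with components that are closed intervals of positive length inside $(0,1)$.
\end{theorem}

\begin{proof}
Restrict the polynomials of Corollary~\ref{cor:nec} to the line $(0,1,\lambda)$. Those that do not vanish identically have $2^{O(n)}$ roots in total, and $\nu_P$ can change only at these roots. This proves the upper bound.

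For the lower bound take $a=1$ and $b=2$, so that $t_3=1-\lambda$. Consider the chain
\[
h=((3,a),(2+x_1,a),\dots,(2+x_r,a)).
\]
Here $o_1=2/3\in[3/5,4/5]$. The maps $o\mapsto1-o/2$ and $o\mapsto1-o/3$ send $[3/5,4/5]$ onto its subintervals $[3/5,7/10]$ and $[11/15,4/5]$, which are $1/30$ apart. Take two different assignments and the last step at which they differ. After that step their values are at least $1/30$ apart, and each later step divides the distance by at most $3$. So the $2^r$ outputs lie in $[3/5,4/5]$ and are pairwise at least $3^{-r}/10$ apart.

Put $\delta=2^{-2r-4}<3^{-r}/10$ and use the two weak tests $h\le t_3\le h+\delta$. By~\eqref{eq:mono}, $t_3$ is a combination of two chains of length $1$ with coefficients $\pm6$. Likewise $\delta$ is a combination of two chains of length $2r+4$, all of whose classes are $a$, with coefficients $\pm3$. The program has size $O(r)$. By Theorem~\ref{thm:sim}, its template has an ESS exactly when $1-\lambda$ lies in one of the $2^r$ disjoint intervals $[h,h+\delta]$. \qed
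\end{proof}

\section{Extending the Construction to Polynomials and Sums}\label{sec:extend}

The first lemma lets us use polynomial inequalities as tests.

\begin{lemma}\label{lem:poly}
Let $F(t,x)=F_0(t)+\sum_ix_iF_i(t)$, where the $F_i$ are integer polynomials. On the cube, some positive multiple of $F$ equals a combination of chains with coefficients $\pm3$. These chains can be listed in time polynomial in the degree, the number of terms and the bit length of the coefficients of $F$.
\end{lemma}

\begin{proof}
Let $F$ have degree $d$ and coefficients of absolute value less than $2^\tau$. Expand the coefficients in binary. Then $2^{-d-\tau}F$ is a sum of terms $\pm2^{-k}G$ and $\pm2^{-k}x_iG$, where $d<k\le d+\tau$ and $G$ is a monomial in $t$ of degree at most $d$. Pad $G$ with factors $t_a=1$ until it has $k$ factors, and apply~\eqref{eq:mono}. \qed
\end{proof}

The second lemma combines programs, even when they disagree about which class is lowest. Let $P_1,\dots,P_q$ be templates of programs, where $P_k$ is built for the pair $(a_k,b_k)$. Their \emph{sum} is the template that has $P_1,\dots,P_q$ along its diagonal, and class $a_k$ in all remaining positions of the columns of $P_k$.

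\begin{lemma}\label{lem:sum}
The sum $P$ satisfies $\nu_P=\nu_{P_1}+\dots+\nu_{P_q}$ on all of $\R^m$.
\end{lemma}

\begin{proof}
Let $A=P(v)$. Duplicates still have equal rows in $A$, so an ESS uses only residents. If $i$ is a resident of $P_k$ and $j$ is a resident of another summand $P_l$, then $A_{ii}=A_{ji}=v_{a_k}$ and $A_{jj}=A_{ij}=v_{a_l}$. By Lemma~\ref{lem:basic}(b), every ESS is therefore supported in a single summand, and it is then an ESS of that summand.

Conversely, let $p$ be an ESS of $P_k(v)$. By Theorem~\ref{thm:sim} it earns more than $v_{a_k}$ against itself, while every strategy of another summand earns exactly $v_{a_k}$ against it. So $p$ has the same best responses in $A$ as in $P_k(v)$, and it is an ESS of $A$. \qed
\end{proof}

\section{Our Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
A function on $\R^m$ equals $\nu_P$ for some template $P$ with $m$ classes and order at least $2$ if and only if it is admissible. In particular, the stability regions of these templates are exactly the admissible sets.
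\end{theorem}

\begin{proof}
Necessity is Corollary~\ref{cor:nec}. Let $\nu$ be admissible. If $\nu$ is identically zero, a constant $2\times2$ template will do, so assume that it is not.

For $a\ne b$, put $\nu_{ab}(v)=\nu(v)$ if $a$ is the first index of a smallest coordinate of $v$ and $b$ is the first index of a largest one. Put $\nu_{ab}(v)=0$ otherwise. Each $\nu_{ab}$ is admissible and vanishes outside $K_{ab}$. Since $\nu$ vanishes on constant vectors,
\[
\nu=\sum_{a\ne b}\nu_{ab}.
\]

Fix $a\neq b$. For $v\in K_{ab}$ we have $v=v_b\one+(v_b-v_a)(-t(v))$, and hence $\nu_{ab}(v)=\nu_{ab}(-t(v))$. Choose finitely many integer polynomials whose signs at $t$ determine $\nu_{ab}(-t)$. For each sign vector $\sigma$ that they take, let $n_\sigma$ be the corresponding value.

By Lemma~\ref{lem:poly} there is a program with $r=0$ that accepts at exactly those points of the cube where the sign vector is $\sigma$. It has one strict test for each non-zero sign and two weak tests for each zero. Take $n_\sigma$ copies of its template, for every $\sigma$. By Theorem~\ref{thm:sim}, the ESS counts of these templates add up to $\nu_{ab}$, both on $K_{ab}$ and outside it.

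Let $P$ be the sum of all the templates obtained, over all pairs $(a,b)$. Lemma~\ref{lem:sum} gives $\nu_P=\nu$. \qed
\end{proof}

Once two values are normalised to $0$ and $1$, the remaining ones can be subjected to any condition that is semialgebraic over $\Q$.

\begin{corollary}
Let $X\subseteq\R^d$ be semialgebraic over $\Q$. There is a template $P$ with $d+2$ classes such that $P(0,1,\lambda_1,\dots,\lambda_d)$ has exactly one ESS if $\lambda\in X$, and none otherwise.
\end{corollary}

\begin{proof}
The vectors $v$ with $v_1<v_2$ and $\big((v_{i+2}-v_1)/(v_2-v_1)\big)_{i=1}^d\in X$ form an admissible set. \qed
\end{proof}

So both $\{\sqrt[3]{2}\}$ and its complement occur with three payoff values. The second example shows that an ESS can exist at every rational point of an interval without existing on the whole interval.

We can also prescribe the area on which a reduction is valid, in the sense of~\cite{MS}. Fix an admissible set $W$. Given a sentence $\exists x\,\forall u\,\neg\varphi(x,u)$ with $\varphi$ in CNF, add $x$ and $\varphi$ to each of the programs that realise $W$. The stability region is then $W$ if the sentence is true, and empty if it is false.

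\subsection{The Complexity of Verifying a Box}

A \emph{box} is a product of $m$ closed intervals of positive length with rational endpoints.

\begin{definition}[{\normalfont\scshape box-ess} problem]
Given a template $P$ with $m$ classes and a box, decide whether $P(v)$ has an ESS for every real $v$ in the box.
\end{definition}

If the box contains a constant vector, the answer is negative for every template of order at least $2$. For $m\geq3$, every other box gives a hard problem.

\begin{theorem}\label{thm:box}
\begin{enumerate}
\item[(a)] For every fixed $m\ge3$, \textsc{box-ess} is $\Pi_3^P$-complete. It remains so for every fixed box that contains no constant vector.
\item[(b)] When $m$ is part of the input, \textsc{box-ess} is also $\forall\R$-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Membership in (a).} Apply Theorem~\ref{thm:cad} to $\mathcal F_P$ together with the $2m$ linear polynomials that define the box. If some point of the box has no ESS, then some such point has a description of polynomial length. By Lemma~\ref{lem:det}, the answer is positive if and only if for every description of this length of a point in the box, there is a set $S$ satisfying (i) such that no pair $(T,\varepsilon)$ violates (ii).

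For a given point and given $S,T,\varepsilon$, these conditions depend on the signs of $O(n)$ members of $\mathcal F_P$. Since $m$ is fixed, those polynomials can be computed in polynomial time by interpolation, and Theorem~\ref{thm:cad} gives their signs. So the problem is in $\Pi_3^P$.

\medskip
\emph{Hardness in (a).} Fix a box $V$ with no constant vector. Take an interior point with pairwise distinct coordinates. Let $a$ and $b$ be the positions of its smallest and largest coordinate, and let $c$ be a third class. Varying $v_c$ alone shows that the numbers $t_c(v)$, for $v\in V\cap K_{ab}$, cover an interval of positive length. So there are integers $k,q\ge0$ such that
\[
\eta(v)=2^kt_c(v)-q
\]
takes every value of $[0,1]$ on $V\cap K_{ab}$. Let $W=\{v\in K_{ab}:0\le\eta(v)\le1\}$. The non-constant vectors outside $W$ form an admissible set. The proof of Theorem~\ref{thm:main} gives a fixed list of templates of programs whose sum has this set as its stability region.

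It is $\Pi_3^P$-complete to decide sentences
\[
\forall x'\,\exists x''\,\forall u\ \neg\varphi(x',x'',u)
\]
with $\varphi$ in CNF~\cite{Wra}. Given one, let $x=(x',x'')$, where $x'=(x_1,\dots,x_\rho)$, and put $\langle x'\rangle=\sum_{i=1}^\rho2^{i-1}x_i$. Form the program with formula $\varphi$ and the two weak tests
\[
\langle x'\rangle\ \le\ 2^\rho(2^kt_c-q)\ \le\ \langle x'\rangle+1.
\]
By Lemma~\ref{lem:poly} it can be built in polynomial time and has polynomial size. Let $P$ be the sum of its template and the fixed list. Every $v\in V\setminus W$ has an ESS. A point $v\in W$ has one if and only if the program accepts some $x$ at $t(v)$.

Suppose the sentence is true. For each $v\in W$ some $x'$ passes the tests, and it extends to an accepted assignment. So there is an ESS throughout $V$.

Suppose the sentence fails at $x'$. Choose $v\in V\cap W$ with $2^\rho\eta(v)=\langle x'\rangle+1/2$. Only this $x'$ passes the tests, and none of its extensions is accepted. So $P(v)$ has no ESS.

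\medskip
\emph{Part (b).} Let $F(t_1,\dots,t_d)$ be as in Theorem~\ref{thm:bh}, scaled to have integer coefficients. Take $m=d+2$, $a=d+1$ and $b=d+2$. Use the program with $r=0$ and the single strict test
\[
F(t_1,\dots,t_d)+(1-t_1-\dots-t_d)^2>0.
\]
The box $[-1,1]^d\times[-2,-1]\times[1,2]$ lies in $K_{ab}$, and on it $(t_1,\dots,t_d)$ ranges over all of $[0,1]^d$. By Theorem~\ref{thm:sim} and Lemma~\ref{lem:poly}, we obtain in polynomial time a template that has an ESS throughout this box if and only if $F$ has no zero on the simplex. \qed
\end{proof}

The bound $m\ge3$ in (a) is optimal unless the polynomial hierarchy collapses. For $m=2$, invariance leaves only the games $P(0,1)$, $P(1,0)$ and $P(0,0)$ to examine, so \textsc{box-ess} is in $\Sigma_2^P$ by~\cite{EL}.

\section{Conclusions and Further Work}\label{sec:concl}

We have determined which sets of payoff values are stability regions, and which functions count ESSs, when the entries of each class move together. With three values, existence of an ESS can already switch exponentially often, and checking it over a box is $\Pi_3^P$-complete.

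Three questions remain. First, our payoff matrices are not symmetric, and we do not know which regions occur for templates with $P=P^T$, the fitness matrices of population genetics. Second, like the reduction of~\cite{MS}, our templates contain duplicate strategies, so we claim nothing about independent perturbations of single entries. It would be interesting to realise a given region in a way that survives small perturbations of this kind away from its boundary. Third, the exact complexity of \textsc{box-ess} with an unbounded number of classes is open.

\end{document}
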